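# The Price of the Heavy Hitter Oracle: One-Pass Space Bounds for Streams with a Known Frequency Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmierer and Bercea showed that on Zipfian streams of exponent one, $O(k\log k)$ words of memory can replace a perfect top-$k$ oracle. We study how far this conclusion extends for one-pass algorithms on insertion-only streams in worst-case order. First, on their synthetic data $f_i=\lceil n/i\rceil$, constructing the oracle takes $\Omega(k^2)$ bits for $k\le c\sqrt n$. Second, the logarithmic overhead fails at every Zipf exponent $\alpha>1$. Replacing the oracle then takes $k^{1+(\alpha-1)/(2\alpha^2)}$ bits, as long as this is at most $n$, and the exponent peaks at $9/8$. Both bounds are tight up to logarithmic factors when the profile, meaning the multiset of frequencies, is known exactly.

We then treat arbitrary known profiles that use at most half of the universe. Their difficulty is governed by how close the frequencies come to integers after a common rescaling. CountSketch with a modular decoder matches every one-pass algorithm designed for the profile, up to logarithmic factors in space, a constant factor in error, and an additive term on the order of the oracle-based error.

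## 1 Introduction

A streaming algorithm that cannot count every element must decide where to spend its memory. Learning-augmented algorithms leave this decision to an oracle that names the $k$ most frequent elements in advance [2, 3, 4].

Schmierer and Bercea [1] question whether such an oracle pays for itself. They show that on Zipfian data of exponent one, the best learned error bounds are already attained by the *Trivial Alternative*, which counts the top $k$ elements and answers zero elsewhere. They also show that CountSketch++ attains the same error without an oracle in $O(k\log k)$ words. They know of no algorithm that finds the top $k$ in less space, and they ask how their findings depend on the skew.

**Exact frequencies.** In this model the multiset of frequencies is fixed, and only the labels and the arrival order are unknown. This is an obstacle to lower bounds, because the usual reductions change a frequency and so leave the model. The promise can also help greatly. Changing each Zipfian frequency by at most one can lower the cost of the oracle from quadratic to nearly linear in $k$ (Example 6.4).

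**Our contributions.** All results concern one pass in worst-case order.

- We determine the space needed to construct a perfect oracle on Zipfian streams, up to logarithmic factors, for every exponent $\alpha>0$ and $k\le cn^{\alpha/(\alpha+1)}$. At $\alpha=1$ it is $\tilde\Theta(k^2)$.
- For $\alpha>1$, we show that matching the Trivial Alternative without an oracle takes $\tilde\Theta(k^{1+(\alpha-1)/(2\alpha^2)})$ bits, provided this power is at most $n$. For $\alpha<1$, $\tilde O(k)$ bits suffice.
- For every known profile that uses at most half of the universe, we characterize the optimal weighted error, up to logarithmic factors in space, constant factors in error and an additive error on the order of the Trivial Alternative's. Under a skewness condition we also characterize the cost of the oracle. Both are attained by an ordinary CountSketch table with a new decoder.

**Paper outline.** Sections 2 and 3 give definitions and related work. Section 4 bounds the cost of constructing the oracle, and Section 5 the cost of replacing it. Section 6 presents the decoder and the results for general profiles. Section 7 concludes, and the appendices contain the proofs.

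## 2 Preliminaries

**Profiles.** A *profile* is a vector $F=(f_1\ge\dots\ge f_n)$ of nonnegative integers, with $n\ge2$ and sum $N\ge2$. Its indices are called *ranks*. An *$F$-stream* is any sequence over $[n]$ whose frequency vector is a permutation of $F$. We write $f(x)$ for the frequency of element $x$. Let $L=\log_2(nN)$. The notation $\tilde O,\tilde\Theta$ hides powers of $L$.

**Algorithms.** An *$S$-bit algorithm* reads the stream once and keeps at most $S$ bits between updates. It may be randomized and may depend on $F$. Computation at query time is not charged. Our lower bounds also grant free access to the random bits and to the position in the stream.

**Estimation error.** As in [1, 2, 3], the weighted error is
$$\frac1N\sum_{x\in[n]}f(x)\,|\hat f(x)-f(x)|.$$
Let $\mathrm{OPT}(S)$ be the infimum, over $S$-bit algorithms, of the largest expected weighted error on an $F$-stream. With a perfect top-$k$ oracle, the Trivial Alternative uses $O(k)$ words and has error
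$$T(k)=\frac1N\sum_{r>k}f_r^2 .$$

**Constructing the oracle.** When $f_k>f_{k+1}$, an algorithm *constructs the top-$k$ oracle* if on every $F$-stream it outputs the set of the $k$ most frequent elements with probability at least $2/3$.

**Zipfian distribution.** The Zipfian profile of exponent $\alpha>0$ is $f_r=\lceil(n/r)^\alpha\rceil$ for $r\in[n]$. For $\alpha=1$ this is the synthetic dataset of [1]. In statements about this profile, constants may depend on $\alpha$.

**CountSketch.** Each of $d$ rows has $w$ counters, a bucket hash $h$ and a sign hash $s$ [5]. The hashes are chosen independently from pairwise independent families. A row's estimate for $x$ is
$$Z(x)=s(x)\sum_{y:\,h(y)=h(x)}s(y)f(y).$$

## 3 Related work

**The learned approach.** Hsu et al. [2] introduced heavy-hitter oracles for frequency estimation. Aamand et al. [3, 4] analyzed learned and classical versions of CountMin, CountSketch and Misra–Gries, and proposed CountSketch++. Their lower bounds concern individual algorithms. Ours hold for all one-pass algorithms.

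**Finding the top $k$.** On Zipfian data, SpaceSaving finds the exact top $k$ with $O(k^{1+1/\alpha})$ counters for $\alpha>1$ and $O(k^2\log n)$ counters for $\alpha=1$ [6, 7]. CountSketch gives the corresponding upper bounds at smaller exponents [5]. Theorem 4.1 shows that these powers of $k$ are optimal.

Worst-case lower bounds such as those of [9] do not preserve the Zipfian profile. Kamath, Price and Woodruff [8] prove a bound of $\Omega(\min\{n^{1-\alpha},n^{1-2\alpha}\log(1/\delta)\})$ for heavy hitters under power laws. For constant failure probability $\delta$, it gives nothing when $\alpha\ge1/2$. Estimating or testing an unknown profile [17, 18] is a different problem.

| Exponent | Bits for error $O(T(k))$ without an oracle | Bits to construct the oracle (Theorem 4.1) |
|---|---|---|
| $\alpha\le1/2$ | $\tilde O(k)$ (Corollary 5.2) | $\tilde\Theta(n^{1-2\alpha}k^{2+2\alpha})$ |
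| $1/2<\alpha<1$ | $\tilde O(k)$ (Corollary 5.2) | $\tilde\Theta(k^{1+1/\alpha})$ |
| $\alpha=1$ | $\tilde O(k)$ [1] | $\tilde\Theta(k^2)$ |
| $\alpha>1$ | $\tilde\Theta(k^{1+(\alpha-1)/(2\alpha^2)})$ (Corollary 5.2) | $\tilde\Theta(k^{1+1/\alpha})$ |

*Table 1: One-pass space on Zipfian profiles, for $k\le cn^{\alpha/(\alpha+1)}$.*

**Techniques.** The closest earlier work is the ShortLinearCombination problem of Braverman, Chestnut, Woodruff and Yang [10]. They showed that a frequency is hard to detect when it is a short integer combination of the permitted frequencies, and we build on this idea. In their problem each permitted value may occur any number of times. Here all multiplicities are prescribed, and many values may occur only once.

Our information argument follows Bar-Yossef et al. [11] and uses an inequality of Jayram [12]. The peeling in Appendix D is modelled on the forest decomposition of Nagamochi and Ibaraki [13]. Deducing a distance bound from a spectral inequality, as we do there, goes back to Alon and Milman [14]. Fourier characters of sketch counters also appear in [16], and our sampling density is analogous to the $K$-norm mechanism [15].

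## 4 The cost of constructing the oracle

**Theorem 4.1.** *For every $\alpha>0$ there is $c>0$ such that the following holds for the Zipfian profile and $1\le k\le cn^{\alpha/(\alpha+1)}$. Constructing the top-$k$ oracle in one pass requires*
$$\Omega\big(k^{1+1/\alpha}\big)\text{ bits if }\alpha>\tfrac12,\qquad \Omega\big(n^{1-2\alpha}k^{2+2\alpha}\big)\text{ bits if }\alpha\le\tfrac12 .$$
*Both bounds are attained up to a power of $\log n$.*

The proof is in Appendix C. Up to the constant, the range of $k$ extends to the point where consecutive frequencies start to tie.

At $\alpha=1$ the oracle costs $\Omega(k^2/\log n)$ words. Hence the $o(k\log k)$-word algorithm that [1] could not find does not exist in one pass when $\log n\log\log n\le k\le c\sqrt n$. For $k=n^{\Omega(1)}$ in this range, constructing the oracle is polynomially more expensive than matching its error with CountSketch++.

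## 5 The cost of replacing the oracle

**Theorem 5.1.** *For every $\alpha>1$ there is $c>0$ such that, for the Zipfian profile and $1\le S\le cn$,*
$$\mathrm{OPT}(S)=\Omega\big(N\,S^{-2\alpha^2/(\alpha+1)}\big).$$
*For $1\le S\le n$, an error of this order is attained with $O(S\log^4n)$ bits.*

**Corollary 5.2.** *Consider one-pass algorithms without an oracle that achieve expected weighted error $O(T(k))$ on the Zipfian profile, where $1\le k\le n/2$.*

1. *Let $\alpha>1$, put $\beta=1+\frac{\alpha-1}{2\alpha^2}$, and assume $k^\beta\le n$. Then $\Omega(k^\beta)$ bits are necessary and $O(k^\beta\log^4n)$ bits suffice.*
2. *If $\alpha<1$, then $O(k\log^4n)$ bits suffice.*

Both proofs are in Appendix C. Thus $\alpha=1$ is the largest exponent at which logarithmic overhead replaces the oracle. The oracle is most valuable at $\alpha=2$, where $\beta=9/8$.

The exponent arises as follows. With $S$ bits, counts can be resolved to about $(n/S)^\alpha$. Up to rank about $S^{\alpha/(\alpha+1)}$, consecutive frequencies are further apart than this, so they can be recovered exactly by rounding to the profile. The ranks just beyond that point dominate the error.

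## 6 Modular CountSketch

Small gaps need not be hard to resolve. If nearly all frequencies are even, then counters read modulo two carry almost no noise. The following quantity accounts for all moduli, including non-integer ones.

**The cost of a gap.** Let $\|t\|$ be the distance from $t$ to the nearest integer. For $\theta\in\mathbb R/\mathbb Z$ and an integer $g\ne0$, define
$$\mathcal E(\theta)=\sum_{r=1}^n\|\theta f_r\|^2,\qquad \Lambda(g)=\min\{\mathcal E(\theta):\|\theta g\|\ge\tfrac14\}.$$

Join ranks $i,j$ by an edge of weight $f_i^2-f_j^2$ if $f_i>f_j$ and $\Lambda(f_i-f_j)>S$. We call this the *$S$-confusion graph*. Let $W(S)$ be the maximum weight of a matching in it, divided by $N$. When $f_k>f_{k+1}$, let
$$\Lambda_k=\max_{i\le k<j}\Lambda(f_i-f_j).$$

For $g>0$, the choice $\theta=1/(4g)$ gives
$$\Lambda(g)\le\sum_r\min\Big\{\frac14,\frac{f_r^2}{16g^2}\Big\}.\tag{1}$$
Let $\tau_S=\big(\frac1S\sum_{r>S}f_r^2\big)^{1/2}$, the usual error scale of CountSketch. By (1), $\Lambda(g)\le S/4+S\tau_S^2/(16g^2)$, so
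$$\Lambda(g)>S\quad\Longrightarrow\quad g<\tau_S/3.\tag{2}$$

**The algorithm.** Build a greedy matching in the $S$-confusion graph, taking heavier edges first. Let $y_r$ be the weight of the matching edge at rank $r$, or zero if $r$ is unmatched. These numbers depend only on $F$ and $S$.

> **Algorithm 1 (Modular CountSketch).** Maintain a CountSketch with $d=\Theta(L)$ rows and $w=\lceil10^4S(\ln N+5)^2\rceil$ columns. To answer a query $x$:
>
> 1. For each row, draw an independent $\theta\in\mathbb R/\mathbb Z$ with density proportional to $\exp(-\sqrt{\mathcal E(\theta)/S})$.
> 2. Let the row *accept* a value $v$ if $\|\theta(Z(x)-v)\|<1/16$.
> 3. List all ranks $j$ for which at least $0.87d$ rows accept $f_j$.
> 4. Return $f_j$ for a listed rank with the smallest $y_j$, or zero if the list is empty.

**Theorem 6.1.** *For every profile and integer $S\ge1$, Algorithm 1 uses $O(SL^4)$ bits and has expected weighted error at most $2W(S)+N^{-2}$. If $f_k>f_{k+1}$ and $S\ge\Lambda_k$, its lists also construct the top-$k$ oracle.*

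The proof is in Appendix B. Our main result is a converse for arbitrary algorithms, including nonlinear ones that exploit the absence of deletions.

**Theorem 6.2.** *There is an absolute constant $C$ such that the following holds for every profile in which at least half of the entries are zero, and every integer $S\ge1$.*

1. $W(CSL^6)\le4\,\mathrm{OPT}(S)+2\,T(S)$.
2. *Suppose $f_k>f_{k+1}$ and put $\kappa=\big\lceil k+\sum_{r>k}f_r^2/f_k^2\big\rceil$. If an $S$-bit algorithm constructs the top-$k$ oracle, then $S\ge k$ and $\Lambda_k\le CL^6\max\{S,\kappa\}$.*

The proof is in Appendix D. Combining the two theorems gives the following.

**Corollary 6.3.** *Suppose at least half of the entries of $F$ are zero.*

1. *Modular CountSketch with $O(SL^{10})$ bits has expected weighted error at most $8\,\mathrm{OPT}(S)+4\,T(S)+N^{-2}$.*
2. *If $f_k>f_{k+1}$ and $\sum_{r>k}f_r^2=\tilde O(kf_k^2)$, then the optimal one-pass space for constructing the top-$k$ oracle is $\tilde\Theta(k+\Lambda_k)$.*

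The additive term in part 1 is harmless for the question asked in [1]. Suppose $T(k)>0$, so that $T(k)\ge1/N$. If any algorithm with $S\ge k$ bits achieves error $O(T(k))$, then so does Modular CountSketch with $\tilde O(S)$ bits. The skewness condition in part 2 holds for every profile within constant factors of a power law with $\alpha>1/2$.

**Example 6.4.** Take $f_r=\lceil n/r\rceil$ and $k\le c\sqrt n$. Round the first $k$ frequencies up to odd numbers and all others up to even numbers. Then $\mathcal E(1/2)=k/4$ and every gap across rank $k$ is odd, so $\Lambda_k\le k/4$. The oracle now costs $\tilde O(k)$ bits instead of $\Omega(k^2)$, although no frequency has moved by more than one. Any proof of Theorem 4.1 must therefore use the arithmetic of the frequencies.

## 7 Conclusion

In the range of Table 1, constructing a perfect oracle costs a higher power of $k$ than replacing it, at every Zipf exponent. This supports the thesis of [1]. Its logarithmic trade-off, however, ends at $\alpha=1$. For general profiles, Corollary 6.3 limits what any one-pass algorithm can gain over a CountSketch table.

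The results have two main limitations. The lower bounds use worst-case order and a single pass, so they do not address random order or a second pass. The decoder needs the exact profile, and we have optimized neither its query time nor the powers of $L$. It remains open whether the terms $T(S)$ and $\kappa$ can be removed from Theorem 6.2.

## A Hiding a gap without changing the profile

**Proof intuition.** We want to hide which of two elements has frequency $f_i$ and which has $f_j$. We cut the gap $f_i-f_j$ into pieces that equal gaps elsewhere in the profile. Each piece arrives among many ordinary runs, and the algorithm cannot remember who received all of them. The end of the stream restores the exact profile without revealing the answer.

Fix a collection of pairwise disjoint pairs of ranks. Some pairs $(i,j)$ are *targets*, with $f_i>f_j$. The others are *decoys* $e=(r,r')$, with *gap* $\Delta_e=f_r-f_{r'}>0$. The decoys are partitioned into *batches* $P_1,P_2,\dots$. Each batch has a parameter $p_b\ge0$, and we put $\eta=\sum_bp_b$.

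A *disguise* for a target $(i,j)$ is a random set $D=D^+\sqcup D^-$ of decoys with three properties:

- **(D1)** Always $\sum_{e\in D^+}\Delta_e-\sum_{e\in D^-}\Delta_e=f_i-f_j$ and $\sum_{e\in D^-}\Delta_e\le f_j$.
- **(D2)** $D$ contains at most one decoy from each batch.
- **(D3)** $\Pr[e\in D]\le p_b$ for every $e\in P_b$.

**Lemma A.1.** *Suppose there are at most $S$ targets, each has a disguise, and $\eta S\le1/1600$. Then there is a distribution over $F$-streams on which every $S$-bit algorithm*

1. *has expected weighted error at least $\frac4{5N}\sum_{\text{targets }(i,j)}f_j(f_i-f_j)$, and*
2. *fails to output the top-$k$ set with probability at least $2/5$, if $f_k>f_{k+1}$ and some target has $i\le k<j$.*

We use the squared Hellinger distance $H^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}=\frac12\|\sqrt P-\sqrt Q\|_2^2$ and three standard facts about it (see [11]):

- $H^2$ is convex in each argument.
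- The total variation distance satisfies $\mathrm{TV}\le\sqrt2H$.
- If $X$ is a fair bit and $\Pi$ has law $Q_X$ given $X$, then $I(X;\Pi)\ge H^2(Q_0,Q_1)$, with information measured in bits.

We also need Jayram's inequality [12], and include its proof for completeness.

**Lemma A.2.** *Consider a finite Markov chain in which $m$ distinct steps each have an alternative transition kernel. For $A\subseteq[m]$, let $Q_A$ be the law of the whole trajectory when the steps in $A$ use their alternatives. Then*
$$H^2(Q_\emptyset,Q_{[m]})\le4\sum_{u=1}^mH^2(Q_\emptyset,Q_{\{u\}}).$$

**Proof.** Add dummy steps so that $m$ is a power of two. For disjoint $A,A'$ we have $Q_AQ_{A'}=Q_\emptyset Q_{A\cup A'}$ pointwise. Hence $H(Q_A,Q_{A'})=H(Q_\emptyset,Q_{A\cup A'})$.

Let $\mu_s$ be the average of $H^2(Q_\emptyset,Q_A)$ over sets of size $s$. Any vectors $v_0,\dots,v_q$ satisfy
$$\sum_{1\le a<b\le q}\|v_a-v_b\|_2^2\le q\sum_{a=1}^q\|v_a-v_0\|_2^2.$$
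Apply this to $v_0=\sqrt{Q_\emptyset}$ and $v_a=\sqrt{Q_{A_a}}$, where $A_1,\dots,A_q$ is a random partition of $[m]$ into $q=m/s\ge2$ sets of size $s$. We obtain $\binom q2\mu_{2s}\le q^2\mu_s$, that is, $\mu_{2s}\le2\mu_s/(1-1/q)$. Iterating gives
$$\mu_m\le\frac{m\mu_1}{\prod_{a\ge1}(1-2^{-a})}\le4m\mu_1.\qquad∎$$

**Proof of Lemma A.1.**

**Step 1: The distribution.** Draw independent disguises $D_t$ for the targets $t$, and condition on their being pairwise disjoint. By (D2) and (D3), a disguise meets any fixed values of the others with probability at most $S\eta\le1/2$. So the conditioning event has positive probability, and after conditioning,
$$\Pr[e\in D_t\mid\text{the other disguises}]\le2p_b\qquad(e\in P_b).\tag{3}$$

Independently, draw a uniform bijection $\pi$ from ranks to elements, a fair bit $X_e$ for each decoy, and a fair sign $\sigma_t$ for each target. For $e=(r,r')$ put $u_e=\pi(r)$ and $v_e=\pi(r')$. For $t=(i,j)$ put $a_t^+=\pi(i)$ and $a_t^-=\pi(j)$.

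The *prefix* of the stream goes through the decoys in a fixed order, batch by batch. Decoy $e$ contributes a run of $\Delta_e$ copies of one element. That element is

- $a_t^{\sigma_t}$ if $e\in D_t^+$;
- $a_t^{-\sigma_t}$ if $e\in D_t^-$;
- $u_e$ or $v_e$, according to $X_e$, if $e$ is in no disguise.

The *suffix* inserts, in a fixed order,

- $f_{r'}$ copies of each of $u_e$ and $v_e$, for each decoy $e=(r,r')$ in no disguise;
- $f_j-\sum_{e\in D_t^-}\Delta_e$ copies of each of $a_t^+$ and $a_t^-$, for each target $t=(i,j)$;
- $f_r$ copies of $\pi(r)$ for every other rank $r$, including the ranks of decoys used in disguises.

By (D1) these numbers are nonnegative. Element $a_t^{\sigma_t}$ ends with frequency $f_i$, and $a_t^{-\sigma_t}$ ends with $f_j$. The result is an $F$-stream whose suffix depends only on $\pi$ and the disguises.

**Step 2: Information about one run.** By averaging, we may assume the algorithm is deterministic. Fix a target $t=(i,j)$, and condition on the disguises and signs of all other targets. Call a decoy *free* if it is in none of those disguises.

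Define the *null prefix* as above, but with $D_t$ replaced by the empty set. Let $M_b$ be the memory after batch $b$ of the null prefix, and let $\Pi=(M_1,M_2,\dots)$. For fixed $\pi$ this is a Markov chain driven by the bits $X_e$. Call its law $Q$. For a free decoy $e$, let $Q_{e\to z}$ be the law when the run of $e$ is given to element $z$.

Fix $\pi$, and let $X$ be the vector of bits of the free decoys in $P_b$. The states before $M_b$ are independent of $X$. The states after $M_b$ are independent of $X$ given $M_1,\dots,M_b$. Therefore
$$I(X;\Pi)=I(X;M_b\mid M_1,\dots,M_{b-1})\le S.$$
The bits are independent, so $\sum_eI(X_e;\Pi)\le S$. With $\varepsilon_e=\mathbb E_\pi H^2(Q_{e\to u_e},Q_{e\to v_e})$, this gives
$$\sum_{e\in P_b\text{ free}}\varepsilon_e\le S.\tag{4}$$

Next, fix $\pi$ outside the four ranks of $e$ and $t$. This determines $Q_{e\to z}$ for every $z$, while $(u_e,v_e,a_t^+,a_t^-)$ is a uniform ordering of the four remaining elements. Since $Q=\frac12(Q_{e\to u_e}+Q_{e\to v_e})$, convexity and this symmetry give
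$$\mathbb E_\pi H^2(Q,Q_{e\to a_t^\pm})\le\varepsilon_e.\tag{5}$$

**Step 3: Combining the runs.** Let $Q^\sigma$ be the law of the states on the actual prefix, given $\pi$, $D_t$ and $\sigma_t=\sigma$. By (D2), it arises from $Q$ by redirecting at most one run per batch, so Lemma A.2 applies. Since $D_t$ is independent of $\pi$, equations (3)–(5) yield
$$\mathbb E\,H^2(Q,Q^\sigma)\le4\sum_b2p_b\sum_{e\in P_b\text{ free}}\varepsilon_e\le8\eta S.$$
The triangle inequality and Jensen's inequality now give
$$\mathbb E\,\mathrm{TV}(Q^+,Q^-)\le2\sqrt2\cdot\sqrt{8\eta S}\le\tfrac15.$$

**Step 4: The error.** The suffix is the same for both signs. Given $\pi$ and the disguises, the two laws of the final state therefore share mass at least $1-\mathrm{TV}(Q^+,Q^-)$. On average this is at least $4/5$.

On the shared part, any estimate $z$ for $a_t^+$ has loss, averaged over the sign,
$$\tfrac12\big(f_i|z-f_i|+f_j|z-f_j|\big)\ge\tfrac12f_j(f_i-f_j).$$
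The same holds for $a_t^-$. Summing over the targets proves part 1.

If $i\le k<j$, then $a_t^+$ is in the top $k$ exactly when $\sigma_t=+$. On the shared part, any output is wrong for at least one of the two signs. This proves part 2. ∎

## B Analysis of Modular CountSketch

**Proof intuition.** Different gaps may require different values of $\theta$. Our density changes by at most a constant factor under a shift by any $\theta$ with $\mathcal E(\theta)\le S$. A single sample therefore detects each cheap gap with constant probability.

**Proof of Theorem 6.1.** The table has $O(SL^3)$ counters of $O(L)$ bits, and the hash functions take $O(L^2)$ bits. Let $\nu$ be the law of $\theta$. Fix an element $x$ and a row.

**Case 1: The true value.** For $\theta\in[0,1/N]$ we have $\mathcal E(\theta)\le1\le S$. The normalizing constant of $\nu$ is thus at least $1/(\mathrm eN)$, and
$$\Pr_\nu\big[\mathcal E(\theta)>S(\ln N+5)^2\big]\le\mathrm e^{-4}.$$

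Given $\theta$, choose $\xi_y\in[-\frac12,\frac12]$ congruent to $\theta f(y)$ modulo one. Then $\theta(Z(x)-f(x))$ is congruent to $s(x)Y$, where
$$Y=\sum_{y\ne x:\,h(y)=h(x)}s(y)\xi_y,\qquad\mathbb EY^2\le\mathcal E(\theta)/w.$$
By Markov's inequality, the row rejects $f(x)$ with probability at most $\mathrm e^{-4}+256/10^4<0.05$.

**Case 2: A value $v=f(x)+g$ with $g\ne0$ and $\Lambda(g)\le S$.** Let $\theta_g$ attain $\Lambda(g)$, and let $U=\{\theta:\|\theta g\|<1/8\}$. The sets $U$ and $U+\theta_g$ are disjoint. The function $\sqrt{\mathcal E}$ is subadditive, so $\nu(U+\theta_g)\ge\nu(U)/\mathrm e$. Hence $\nu(U)\le\mathrm e/(\mathrm e+1)<0.74$.

If the row accepts both $v$ and $f(x)$, then $\theta\in U$. So it accepts $v$ with probability less than $0.74+0.05=0.79$.

**The lists.** Apply Hoeffding's inequality and a union bound over the $n^2$ pairs of an element and a rank. For a suitable $d=\Theta(L)$, the following holds with probability at least $1-N^{-3}$. For every element $x$, say of rank $i$, the list contains $i$. Moreover, every listed rank $j$ either has $f_j=f_i$ or is adjacent to $i$ in the $S$-confusion graph.

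**The error.** By the greedy rule, each edge $\{i,j\}$ has weight at most $\max\{y_i,y_j\}$. On the event above, the returned rank $j$ has $y_j\le y_i$, so
$$f_i|f_i-f_j|\le|f_i^2-f_j^2|\le y_i.$$
The weighted error is then at most $\frac1N\sum_iy_i\le2W(S)$. Outside the event it is at most $N$, which adds at most $N^{-2}$ to the expectation.

**The oracle.** If $S\ge\Lambda_k$, no edge joins a rank $i\le k$ to a rank $j>k$. Output the elements whose lists contain a rank at most $k$. This is correct with probability at least $1-N^{-3}\ge7/8$. ∎

## C Zipfian streams

The unrounded gap between ranks $r$ and $r+1$ is $\Theta(n^\alpha/r^{\alpha+1})$, and rounding changes it by less than one. So for some $c_1>0$,
$$f_r-f_{r+1}=\Theta(n^\alpha/r^{\alpha+1})\qquad\text{for }r\le c_1n^{\alpha/(\alpha+1)}.\tag{6}$$

**Lemma C.1.** *For every $\alpha>0$ there is $C_1$ with the following property. Any disjoint targets among the first $S$ ranks, with gaps at most $G=(n/(C_1S))^\alpha$, have disguises with $\eta S\le1/1600$.*

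**Proof.** We may assume $G\ge1$. For $0\le s\le s^*=\lfloor\log_2G\rfloor$, let $n_s=n2^{-s/\alpha}$, so that $n_s\ge C_1S$. The ranks with $2^s\le f_r-2<2^{s+1}$ are exactly the integers in
$$\big[\,n(2^{s+1}+1)^{-1/\alpha},\ n(2^s+1)^{-1/\alpha}\big).$$
The left endpoint is at least $3^{-1/\alpha}n_s$, and the ratio of the endpoints is at least $(3/2)^{1/\alpha}$. For large $C_1$, the interval therefore contains $\Omega(n_s)$ ranks, all larger than $S$. There are also $\Omega(n)$ ranks of frequency $2$, all larger than $S$, and $\sum_sn_s=O(n)$.

Choose $\gamma>0$ small and then $C_1$ large. For each level $s$, take two disjoint sets of $\lceil\gamma n_s\rceil$ ranks from the interval, and pair each rank with its own rank of frequency $2$. This gives two batches of decoys with gaps in $[2^s,2^{s+1})$. Give both batches the parameter $1/(\gamma n_s)$. Summing a geometric series shows that $\eta=O(1/(\gamma C_1S))$, which is at most $1/(1600S)$ for large $C_1$.

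To disguise a gap $g$, put $D^-=\emptyset$ and start with remainder $g$. Visit the levels $s=s^*,\dots,0$, and at each level visit both batches. If the remainder is at least $2^{s+1}-1$, add a uniformly random decoy of the current batch to $D^+$ and subtract its gap from the remainder.

The remainder never becomes negative. By induction, it is at most $2^{s+2}-2$ on entering level $s$ and at most $2^{s+1}-2$ on leaving it. So it ends at zero, which gives (D1). Properties (D2) and (D3) hold by construction. ∎

**Proof of Theorem 4.1.** By (6), $g=f_k-f_{k+1}=\Theta(n^\alpha/k^{\alpha+1})$. At least one bit is always needed, so we may assume that the claimed lower bound exceeds a large constant.

**Case 1: $\alpha>1/2$.** Let $S=\lfloor c'k^{1+1/\alpha}\rfloor$ for a small $c'>0$. Then $g\le(n/(C_1S))^\alpha$ and $k+1\le S$. Apply Lemmas C.1 and A.1 to the target $(k,k+1)$. Every $S$-bit algorithm fails with probability at least $2/5>1/3$.

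For the upper bound, every gap across rank $k$ is at least $g$. Using $f_r\le2(n/r)^\alpha$ in (1) gives $\Lambda_k=O(n/g^{1/\alpha})=O(k^{1+1/\alpha})$. Now apply Theorem 6.1.

**Case 2: $\alpha\le1/2$.** Here $g\le\sqrt n$. Pairing ranks of frequency $3$ with ranks of frequency $2$ gives $\Omega(n)$ decoys of gap one, disjoint from the target $(k,k+1)$. Split them into $g$ batches of size $\Omega(n/g)$. Let $D^+$ contain one uniformly random decoy from each batch, and let $D^-=\emptyset$. Then $\eta=O(g^2/n)$, and Lemma A.1 gives the lower bound
$$\Omega(n/g^2)=\Omega(n^{1-2\alpha}k^{2+2\alpha}).$$

For the upper bound, $\sum_rf_r^2=O(n\log n)$, so (1) gives $\Lambda_k=O(n\log n/g^2)$. Again apply Theorem 6.1. ∎

**Proof of Theorem 5.1.** For $\alpha>1$ we have $N=\Theta(n^\alpha)$. Let $\rho=\lceil C_2S^{\alpha/(\alpha+1)}\rceil$ for a large constant $C_2$.

**Lower bound.** Since $\mathrm{OPT}$ is nonincreasing, we may assume that $S$ exceeds a large constant, so that $3\rho\le S$. Take the $\rho$ targets $(i,i+1)$ with $i=\rho,\rho+2,\dots,3\rho-2$.

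For $c$ small, (6) applies to these ranks. Their gaps are $\Theta(n^\alpha/\rho^{\alpha+1})$, which is at most $(n/(C_1S))^\alpha$ by the choice of $C_2$. Lemmas C.1 and A.1 give
$$\mathrm{OPT}(S)=\Omega\Big(\frac\rho N\cdot\frac{n^\alpha}{\rho^\alpha}\cdot\frac{n^\alpha}{\rho^{\alpha+1}}\Big)=\Omega(N\rho^{-2\alpha})=\Omega\big(NS^{-2\alpha^2/(\alpha+1)}\big).$$

**Upper bound.** Consider an edge of the $S$-confusion graph with $g=f_i-f_j\ge1$. By (2), $g\le\tau_S=O((n/S)^\alpha)$. On the other hand,
$$2g\ge f_i-f_{i+1}+1=\Omega(n^\alpha/i^{\alpha+1}).$$
Hence $i\ge c_2\rho$ for some constant $c_2>0$. The edge has weight at most $2f_i\tau_S$, so
$$W(S)\le\frac{2\tau_S}N\sum_{i\ge c_2\rho}f_i=O\big(NS^{-\alpha}\rho^{1-\alpha}\big)=O\big(NS^{-2\alpha^2/(\alpha+1)}\big).$$
Apply Theorem 6.1. For $S\le n$ we have $NS^{-2\alpha^2/(\alpha+1)}=\Omega(1/N)$, which absorbs the term $N^{-2}$. ∎

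**Proof of Corollary 5.2.** For $\alpha>1$ we have $T(k)=\Theta(Nk^{1-2\alpha})$. The equation $S^{2\alpha^2/(\alpha+1)}=k^{2\alpha-1}$ has the solution $S=k^\beta$. Part 1 now follows from Theorem 5.1. An algorithm outside the range of its lower bound already uses more than $cn\ge ck^\beta$ bits.

For $\alpha<1$, consider a matching in the $k$-confusion graph. Edges whose heavier rank exceeds $k$ have total weight at most $NT(k)$. By (2), the other edges have total weight at most $2\tau_k\sum_{i\le k}f_i$. We have $\sum_{i\le k}f_i=O(kf_{2k})$ and $f_{2k}\le\tau_k$, so this is $O(k\tau_k^2)=O(NT(k))$. Hence $W(k)=O(T(k))$, and Theorem 6.1 gives part 2. ∎

## D Arbitrary profiles

**Proof intuition.** A large value of $\Lambda(g)$ says that every $\theta$ that detects $g$ also detects many frequencies of the profile. We turn this into a short integer representation of $g$. That representation may use a rare frequency many times. We therefore split the profile into small blocks, each of which can express every frequency in later blocks, and replace each term by a random block.

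**Proposition D.1.** *There is an absolute constant $C\ge2$ with the following property. Suppose at least half of the entries of $F$ are zero. Take at most $S$ disjoint targets $(i,j)$, each with $f_i\ge\tau_S$ and $\Lambda(f_i-f_j)>CSL^6$. Then each target has $f_j\ge\frac23f_i$, and the targets have disguises with $\eta S\le1/1600$.*

**Proof.** Assume there is at least one target. Write $\tau=\tau_S$ and $V=S\tau^2=\sum_{r>S}f_r^2$. By (2), $\tau>0$ and every target has $f_j\ge f_i-\tau/3\ge\frac23f_i\ge\frac23\tau$.

Let $R$ be the set of ranks $r>S$ that have $f_r>0$ and belong to no target. Pair each $r\in R$ with its own rank of frequency zero, so that it can serve as a decoy of gap $f_r$.

**Step 1: A spectral inequality.** Put $\Lambda_0=CSL^6/2$ and $\mathcal E_R(\theta)=\sum_{r\in R}\|\theta f_r\|^2$. Let $g$ be the gap of a target. At most $3S$ ranks of nonzero frequency lie outside $R$, and each contributes at most $1/4$ to $\mathcal E$. Hence $\mathcal E_R(\theta)\ge\Lambda_0$ whenever $\|\theta g\|\ge1/4$.

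Now take any $\theta$ with $z=\|\theta g\|>0$, and let $q=\lceil1/(4z)\rceil$. Then $qz\in[\frac14,\frac12]$, so $\|q\theta g\|\ge1/4$ and
$$\Lambda_0\le\mathcal E_R(q\theta)\le q^2\mathcal E_R(\theta)\le\mathcal E_R(\theta)/(4z^2).$$
Since $2\|t\|\le|\sin\pi t|\le\pi\|t\|$, we conclude that for every $\theta$,
$$\sum_{r\in R}\sin^2(\pi\theta f_r)\ge\Lambda_0\sin^2(\pi\theta g).\tag{7}$$

**Step 2: Peeling.** Scan $R$ in nondecreasing order of frequency. Put $r$ into the block $B_1$ unless $f_r$ is a $\{-1,0,1\}$-combination of the frequencies already in $B_1$. Form $B_2$ from the remaining ranks in the same way, and continue until $R$ is exhausted. The blocks have two properties.

- **(P1)** Every block has at most $L$ members. Indeed, its subset sums are distinct, since a coincidence would express some member through earlier ones. These sums lie in $\{0,\dots,N\}$.
- **(P2)** If $r\in B_u$ and $u'<u$, then $f_r$ is a $\{-1,0,1\}$-combination of frequencies in $B_{u'}$, none of which exceeds $f_r$. This is why $r$ was left out of $B_{u'}$.

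Give $r\in B_u$ the weight $\omega_r=u^{-1/2}+f_r/\sqrt V$. By (P1),
$$\sum_{r\in R}\omega_r^2\le2L\sum_{u\le n}\frac1u+2\le3L^2.\tag{8}$$

**Step 3: A short representation.** For $x\in\mathbb Z$, define
$$\ell(x)=\min\Big\{\sum_{r\in R}|c_r|\,\omega_r:\ c\in\mathbb Z^R,\ \sum_{r\in R}c_rf_r=x\Big\},$$
with $\ell(x)=\infty$ if there is no representation. This function is even and subadditive. It also satisfies $\ell(x)\ge|x|/\sqrt V\ge|x|/N$.

Let $\lambda=\sqrt{\Lambda_0/(6L^2)}=L^2\sqrt{CS/12}\ge1$ and $\phi(x)=\exp(-\lambda\ell(x))$. Write $\phi_a(x)=\phi(x-a)$. Then $\phi$ is square summable and $\|\phi\|_2\ge\phi(0)=1$.

The values $\ell(x)$ and $\ell(x-f_r)$ are either both infinite or differ by at most $\omega_r$. Therefore
$$|\phi(x)-\phi(x-f_r)|\le\lambda\omega_r\max\{\phi(x),\phi(x-f_r)\}.$$
Squaring, summing and using (8) gives
$$\sum_{r\in R}\|\phi-\phi_{f_r}\|_2^2\le2\lambda^2\cdot3L^2\,\|\phi\|_2^2=\Lambda_0\|\phi\|_2^2.$$

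By Parseval's identity, $\|\phi-\phi_a\|_2^2=4\int_0^1\sin^2(\pi\theta a)\,|\hat\phi(\theta)|^2\,d\theta$. So (7) yields $\|\phi-\phi_g\|_2^2\le\|\phi\|_2^2$, and hence $\langle\phi,\phi_g\rangle\ge\frac12\|\phi\|_2^2\ge\frac12$.

On the other hand, $\ell(x)+\ell(x-g)$ is at least $\ell(g)$ and at least $|x|/N$, so it is at least their average. Thus
$$\tfrac12\le\langle\phi,\phi_g\rangle\le\mathrm e^{-\lambda\ell(g)/2}\sum_{x\in\mathbb Z}\mathrm e^{-\lambda|x|/(2N)}\le5N\,\mathrm e^{-\lambda\ell(g)/2}.$$
Since $\ln(10N)\le2L$, a sufficiently large absolute constant $C$ gives
$$\ell(g)\le\frac{4L}\lambda\le\delta,\qquad\text{where }\delta=\frac1{120L\sqrt S}.$$
So $g$ is a sum of *terms* $\pm f_r$, with repetitions allowed, whose weights total at most $\delta$.

**Step 4: The batches.** For $q\ge0$, let *layer $q$* consist of the blocks $B_u$ with $2^q\le u<2^{q+1}$. There are at most $L$ nonempty layers. No term comes from layer $0$, because its weights exceed $\delta$. Weights in layer $q+1$ exceed $2^{-q/2-1}$, so the number of terms from that layer is at most
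$$m_q=\lfloor\delta\,2^{q/2+1}\rfloor\le2^q.$$

Consider each $q$ for which $m_q\ge1$ and layer $q+1$ is nonempty. Layer $q$ then has exactly $2^q$ blocks. Divide them into $m_q$ *groups*, each of at least $2^{q-1}/m_q$ blocks. Within a group, the first members of its blocks form one batch, the second members form another, and so on. Give each of these batches the parameter $2m_q/2^q$. Ranks of $R$ that lie in no batch are not used as decoys.

The batches do not depend on the target. By (P1), each group yields at most $L$ batches, so
$$\eta\le\sum_qLm_q\cdot\frac{2m_q}{2^q}\le8L^2\delta^2=\frac1{1800S}.$$

**Step 5: The disguise.** Assign the terms from layer $q+1$ to distinct groups of layer $q$. For each term, choose a uniformly random block of its group, and replace the term by the signed combination given by (P2). Put the resulting decoys into $D^+$ or $D^-$ according to their overall signs.

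At most one block is chosen from each group. So no decoy is used twice, and (D2) and (D3) hold. The signed sum of the gaps is $g$. Finally, by (P1), (P2) and $f_r\le\omega_r\sqrt V$,
$$\sum_{e\in D}\Delta_e\le L\sum_{\text{terms}}f_r\le L\delta\sqrt V=\frac\tau{120}\le f_j.$$
This proves (D1). ∎

**Proof of Theorem 6.2.**

**Part 1.** Take a maximum-weight matching in the $CSL^6$-confusion graph, and write its edges as $(i,j)$ with $f_i>f_j$. Discard the edges with $i>S$, whose total weight is at most $NT(S)$. Among the rest, discard those with $f_i<\tau_S$, whose total weight is at most $S\tau_S^2=NT(S)$.

At most $S$ edges remain, and they satisfy the hypotheses of Proposition D.1. Since $f_j\ge\frac23f_i$, each has $f_j(f_i-f_j)\ge\frac25(f_i^2-f_j^2)$. Lemma A.1 gives
$$\mathrm{OPT}(S)\ge\tfrac8{25}\big(W(CSL^6)-2T(S)\big),$$
which implies the claim.

**Part 2.** Since $f_k>0$, we have $k\le n/2$. Under a uniformly random labelling, the top-$k$ set is uniform among $\binom nk\ge2^k$ sets. With its random bits fixed, the algorithm has at most $2^S$ outputs. So $2^{S-k}\ge2/3$, and thus $S\ge k$.

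Let $S'=\max\{S,\kappa\}$. Then
$$\tau_{S'}^2\le\frac1\kappa\sum_{r>k}f_r^2\le f_k^2.$$
Suppose $\Lambda_k>CS'L^6$. A pair $i\le k<j$ attaining $\Lambda_k$ then satisfies the hypotheses of Proposition D.1 with $S'$ in place of $S$. By Lemma A.1, every $S'$-bit algorithm fails with probability at least $2/5$ on some $F$-stream. This contradicts the assumed success probability of $2/3$. ∎
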